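# A Short Proof of Selection Consistency for Thresholded Generalized Ridge Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Fang and Nie (2025) states that thresholding a generalized ridge estimator in a generalized linear model keeps the large coefficients and removes the small ones with probability $1-O(n^{-t})$ for every $t>0$, with no condition on the minimal signal. We give a short, self-contained proof with the same threshold, margin and rate. It applies Markov's inequality to an integral of the square root of the likelihood ratio, and needs no normal approximation, bias or variance formula, or sparsity assumption. We also show that the original assumptions force the dimension to stay bounded, whereas our proof works under weaker assumptions that let it diverge.

***Keywords*:** generalized linear model, ridge estimator, thresholding, variable selection, Hellinger affinity

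**MSC:** 62J07, 62J12, 62F12

## 1. Introduction

Ridge regression was introduced by [1] to stabilize least squares under multicollinearity, and it has since been carried over to generalized linear models; see, e.g., [2]. A ridge estimator is not sparse, but it can select variables once its small components are set to zero. For linear models, [3] showed that thresholding a uniformly accurate initial estimator gives consistent selection; [4] proved that thresholded ridge regression separates large from small components of the projection of the parameter onto the row space of the design; [5] added debiasing and a bootstrap; [6] chose the threshold by an information criterion.

Fang and Nie [7] stated the counterpart of [4, Theorem 2] for generalized linear models. This is Theorem 3 of their paper and its main result, and theirs is the only proof of it that we know. They compute the bias and covariance of the estimator, expand the likelihood to third order, appeal to the Lindeberg-Feller theorem, and then follow the Gaussian argument of [4]. That route treats the maximum likelihood estimator as exactly unbiased and uses Gaussian tail bounds for an asymptotically normal statistic, so it does not by itself justify the rate $O(n^{-t})$. A replacement could be built from finite sample likelihood theory [8–10], which typically combines a deviation bound for the score with uniform local control of the Hessian.

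Our proof needs neither of these. If the maximum likelihood estimator is far from the truth, concavity makes the likelihood ratio large on average over a small ball away from the truth, and the Hellinger affinity shows that this is unlikely. The ingredients have known sources. Bounding deviations through Hellinger integrals is the method of [11]; see also [12], and [13, Section 6] for a concave likelihood with a scalar parameter. The reduction to a sphere by concavity is as in [14, Lemma 2]. Integration over a contracted convex set appears in [15], and [16] used it to construct confidence sequences for generalized linear models. The final thresholding step is that of [3, 4]. No result from these papers is assumed below.

This paper makes two contributions. The first is an elementary proof of Theorem 3 of [7], from which Theorem 4 of [7] follows in a few lines. The second is a clarification of the hypotheses: several of those in [7] are unnecessary, and a weaker form of the others allows a diverging dimension.

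Section 2.1 gives a deviation bound for the generalized ridge estimator, and Section 2.2 applies it to variable selection. Section 3 contains examples showing the scope of the assumptions. The proofs are in the Appendix.

## 2. Methodology and theoretical results

Let $(X_i,Y_i)$, $i=1,\cdots,n$, be independent, with random or deterministic $X_i\in\mathbb R^p$. Given $X_i$, the response has density

$$\exp\{\theta_i y-b(\theta_i)+c(y)\},\qquad \theta_i=X_i^\top\beta_0. \tag{1}$$

The cumulant function $b$ is convex, equals $+\infty$ outside the natural parameter space, and satisfies $b''>0$ on the interior $\Theta^0$ of that space. The dimension $p$, the parameter $\beta_0$ and the laws of the $X_i$ may depend on $n$. Write

$$\mathbf X=(X_1,\cdots,X_n)^\top,\qquad w_i=b''(\theta_i),\qquad H=\sum_{i=1}^n w_iX_iX_i^\top,$$

and let $\|\cdot\|$ denote the Euclidean or operator norm. The maximum likelihood estimator $\hat\beta$ maximizes

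$$l(\beta)=\frac1n\sum_{i=1}^n\{Y_iX_i^\top\beta-b(X_i^\top\beta)\}.$$

### 2.1 *Deviation bound for generalized ridge estimators*

Let $W$ be the nonnegative diagonal matrix of working weights. It may depend on the data, and the point at which it is evaluated plays no role below. Write $\mathbf X^\top W\mathbf X=Q\,\mathrm{diag}(d_1,\cdots,d_p)Q^\top$ with $Q$ orthogonal, and put $d=\min_jd_j$. Let $\Lambda=\mathrm{diag}(\lambda_1,\cdots,\lambda_p)$ have positive deterministic entries, with extremes $\lambda_{\min}$ and $\lambda_{\max}$. The estimator analyzed in [7] is

$$\hat\beta^\Lambda=(\mathbf X^\top W\mathbf X+Q\Lambda Q^\top)^{-1}\mathbf X^\top W\mathbf X\hat\beta. \tag{2}$$

Whenever we assert that $\hat\beta^\Lambda$ has a property with high probability, existence and uniqueness of $\hat\beta$ are part of the assertion. In the following assumptions $K\ge1$ is a constant, while $\kappa\ge1$ may depend on $n$.

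**Assumption A.** Almost surely, $X_i^\top\beta\in\Theta^0$ and $|b'''(X_i^\top\beta)|\le K$ for all $i$ and all $\beta$ with $\|\beta-\beta_0\|\le1/K$.

**Assumption B.** For every unit vector $v$,

$$\sum_i\mathrm E(X_i^\top v)^2\le Kn,\qquad \sum_i\mathrm E\{w_i(X_i^\top v)^2\}\ge\frac nK,\qquad \sum_i\mathrm E\{w_i^2(X_i^\top v)^4\}\le\kappa^2n.$$

Assumption A is a local smoothness condition. Assumption B bounds the Fisher information from below and two moments from above. The covariates need not be bounded.

**Theorem 1** Let Assumptions A and B hold, and let $0<2s\le r\le1/(32K^5\kappa)$. Outside an event of probability at most

$$np(K+\kappa)s^2+e^{K/8}\Big(\frac{2r}{s}\Big)^p\exp\Big(-\frac{nr^2}{1024K}\Big), \tag{3}$$

$\hat\beta$ exists, is unique, and

$$\|\hat\beta^\Lambda-\beta_0\|\le r+\frac{\lambda_{\max}}{d+\lambda_{\max}}\|\beta_0\|. \tag{4}$$

The two terms in (4) are the sampling error and the effect of shrinkage. The number $s$ is auxiliary and will be taken to be a negative power of $n$.

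### 2.2 *Variable selection by thresholding*

Let $\mathscr A_{\beta,c}=\{j:|\beta_j|>c\}$. For constants $C_1>0$ and $0<\alpha<1/2$, put

$$a_n=C_1n^{-\alpha},\qquad u_n=1+\frac1{\log\log n},\qquad g_n=a_n-\frac{a_n}{u_n}=\frac{a_n}{1+\log\log n}.$$

The thresholded estimator $\tilde\beta^\Lambda$ agrees with $\hat\beta^\Lambda$ on $\mathscr A_{\hat\beta^\Lambda,a_n}$ and is zero elsewhere. One more assumption controls the shrinkage.

**Assumption C.** There is a constant $\eta\le1$ such that $P(\hat\beta\text{ exists and }d<n^\eta/K)=O(n^{-t})$ for every $t>0$.

**Theorem 2** Let Assumptions A–C hold, and suppose that

$$p\log n=o\big(n\min\{g_n^2,\kappa^{-2}\}\big),\qquad \lambda_{\max}\|\beta_0\|=o(n^\eta g_n). \tag{5}$$

Then, for every $t>0$, we have $P(\|\hat\beta^\Lambda-\beta_0\|\le g_n)=1-O(n^{-t})$ and

$$P\big(\mathscr A_{\beta_0,a_nu_n}\subset\mathscr A_{\hat\beta^\Lambda,a_n}\subset\mathscr A_{\beta_0,a_n/u_n}\big)=1-O(n^{-t}). \tag{6}$$

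Theorem 2 requires no sparsity, no minimal signal and no lower bound on $\lambda_{\min}$. When $\kappa$ is bounded, it allows $p=O(n^\gamma)$ for any $\gamma<1-2\alpha$.

We now turn to the setting of [7]. There the parameter set is a ball $\|\beta\|\le\tau$, with the constant $\tau$ taken large enough that $\beta_0$ stays in its interior, i.e., $\sup_n\|\beta_0\|<\tau$. Of the nine assumptions in [7], we refer only to the following parts, with the original numbering.

**Assumption 4.** With $l^\Lambda(\beta)=l(\beta)-\beta^\top\Lambda\beta$ and some $V_n>0$, the inequality $\mathrm E\{l^\Lambda(\beta)-l^\Lambda(\beta_0)\}\ge V_n\|\beta-\beta_0\|^2$ holds near $\beta_0$.

**Assumption 5.** $d^{-1}=O(n^{-\eta})$ for a constant $\eta\le1$.

**Assumption 6.** For some $\delta>0$, all eigenvalues of $\mathbf X^\top\mathbf X/n$ and $H/(np^{1+\delta})$ lie between two positive constants. (The latter matrix is $-G$ in the notation of [7].)

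**Assumption 7.** $|b'''(X_i^\top\beta)|\le C_{00}$ on the parameter set.

**Assumption 8.** $\mathrm E[\{b''(X_i^\top\beta)X_{ij}X_{ik}\}^2]\le C_{01}$ for all $i,j,k$.

**Theorem 3** Let Assumptions 5–8 hold. For constants $\nu,C_2>0$, let $\alpha<(\eta-\nu)/3$ and

$$\lambda_{\min}=C_2a_n^{-2}(\log\log n)^3\log(n\vee p).$$

Then (6) holds for every $t>0$ in each of the following cases:

(i) Assumption 4 holds, either for $l^\Lambda$ or with $-l^\Lambda$ in its place;

(ii) $\lambda_{\max}=O(n^\nu\lambda_{\min})$.

Case (i) contains Theorem 3 of [7] as stated. Case (ii) contains the situation treated in its proof, which takes $\lambda_{\max}$ to be of the order of $\lambda_{\min}$. Assumptions 1–3 and 9 of [7] are not used in either case.

**Remark 1** Case (ii) is the one with statistical content. Assumption 4 cannot hold as printed, since the strictly concave function $\mathrm E\{l^\Lambda(\beta)-l^\Lambda(\beta_0)\}$ has no local minimum. With the sign reversed it forces $\beta_0=0$, as the Appendix shows. Case (ii) drops this assumption, so our result does not rest on the defect. Some upper bound on $\lambda_{\max}$ is then necessary, by Example 2.

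**Remark 2** Although [7] is motivated by the case $p>n$, Assumptions 5 and 6 each exclude it, and we make no claim for it. In fact the proof of Theorem 3 shows that Assumptions 6 and 8 force $p$ to be bounded. Thus Theorem 2 covers every dimension admitted in [7], and diverging dimensions as well.

**Remark 3** Assumptions 5 and 6 carry no probability qualifier in [7], but less is enough. Assumption 5 can be replaced by Assumption C. Assumption 6 need only hold with probability $1/2$: since $H$ is nonnegative definite, the lower bound on $\mathrm EH$ is merely halved, and the other uses of Assumption 6 follow from Assumption 8 at $\beta_0$ and at $\beta=0$, where it bounds $\mathrm EX_{ij}^4$.

Let $q$ be the number of nonzero components of $\beta_0$. The next statement contains Theorem 4 of [7].

**Theorem 4** Under the conditions of Theorem 2 or Theorem 3, for every $t>0$,

$$P\big(\|\tilde\beta^\Lambda-\beta_0\|\le g_n+a_n\sqrt q\big)=1-O(n^{-t}).$$

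In particular, $\tilde\beta^\Lambda$ is consistent if $qn^{-2\alpha}\to0$.

## 3. Examples

**Example 1.** The assumptions of Theorem 2 can be met with diverging $p$. Consider logistic regression in which $n$ is a power of two, $\mathbf X$ consists of $p$ columns of a Hadamard matrix, $\sum_j|\beta_{0j}|\le1$ and $W=\mathrm{diag}(w_i)$. Then $\mathbf X^\top\mathbf X=nI$, $b''(1)\le w_i\le1/4$, $|b'''|\le1$, and $(X_i^\top v)^2\le p$ for unit $v$. Hence Assumptions A–C hold with $\kappa^2=p$ and $\eta=1$. For $\alpha=1/4$, Theorem 2 applies if $p=O(n^\gamma)$ with $\gamma<1/2$ and $\lambda_{\max}=o(n^{3/4}/\log\log n)$. For fixed $p$, the model also satisfies Assumptions 5–8.

**Example 2.** A condition on $\lambda_{\min}$ alone is not enough. Take the normal linear model with unit variance, $p=2$, $\mathbf X^\top\mathbf X=nI$, $W=I$, $Q=I$, $\beta_0=(0,1)^\top$ and $\Lambda=\mathrm{diag}(\lambda_{\min},n^2)$. Assumptions 5–8 hold. However, $\hat\beta_2^\Lambda=\hat\beta_2/(n+1)$ with $\hat\beta_2\sim N(1,1/n)$, so the second variable is discarded with probability tending to one.

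**Example 3.** Singular designs cannot be admitted by imposing Assumptions 5 and 6 only on the nonzero eigenvalues. In the normal linear model with every $X_i=(1,1)^\top$, the parameters $(1,0)^\top$ and $(0,1)^\top$ give the same distribution, and both satisfy the sparsity condition $q\le\mathrm{rank}(\mathbf X)$ of [7]. For large $n$, (6) requires the selected set to be $\{1\}$ for the first and $\{2\}$ for the second. No procedure can do both.

## Appendix

**Proof of Theorem 1** The log-likelihood ratio $f(h)=n\{l(\beta_0+h)-l(\beta_0)\}$ is concave, and $f(0)=0$.

*Step 1: the affinity at one point.* Fix $h$ with $\|h\|\le r$ and put $z_i=X_i^\top h$. By (1) and independence, $\mathrm Ee^{f(h)/2}=\prod_i\mathrm Ee^{-B_i}$, where

$$B_i=\frac{b(\theta_i)+b(\theta_i+z_i)}2-b\Big(\theta_i+\frac{z_i}2\Big)=\frac{z_i^2}8\,b''(\xi_i)\ge0$$

for some $\xi_i$ between $\theta_i$ and $\theta_i+z_i$. With $\varepsilon=1/(4K^2)$ and $M=4K^2/\varepsilon^3=256K^8$, we claim that

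$$32(1-e^{-B_i})\ge w_iz_i^2-\varepsilon z_i^2-Mw_i^2z_i^4. \tag{7}$$

If $w_i\le\varepsilon$ or $Mw_iz_i^2\ge1$, the right side is at most zero. Otherwise $z_i^2<1/(M\varepsilon)$, so $K|z_i|<\varepsilon/2<w_i/2$, and Assumption A gives $B_i\ge w_iz_i^2/16$. Since $w_iz_i^2<1$ and $1-e^{-x}\ge x/2$ on $[0,1]$, (7) follows.

Sum (7) over $i$ and take expectations. Assumption B and the bound on $r$ give

$$\sum_i\mathrm E(1-e^{-B_i})\ge\frac{n\|h\|^2}{32}\Big(\frac1K-\varepsilon K-M\kappa^2r^2\Big)\ge\frac{n\|h\|^2}{64K}.$$

Applying $x\le e^{x-1}$ to each factor $\mathrm Ee^{-B_i}$, we obtain $\mathrm Ee^{f(h)/2}\le\exp\{-n\|h\|^2/(64K)\}$. Let $\omega$ be the volume of the unit ball of $\mathbb R^p$. By Fubini's theorem,

$$J=\int_{r/4\le\|h\|\le r}e^{f(h)/2}\,dh\quad\text{satisfies}\quad \mathrm EJ\le\omega r^p\exp\Big(-\frac{nr^2}{1024K}\Big). \tag{8}$$

*Step 2: from one point to the sphere.* Let $F$ be the event that $f(h^*)\ge0$ for some $h^*$ with $\|h^*\|=r$. Put $Z=\sum_i(1+w_i)\|X_i\|^2$, and suppose that $F$ occurs and $s^2Z\le1$.

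Let $\|v\|\le s$, so that $|X_i^\top v|\le1$. The responses cancel in $f(v)+f(-v)$, which leaves second differences of $b$. Hence Assumption A gives

$$f(v)+f(-v)\ge-\sum_i(w_i+K|X_i^\top v|)(X_i^\top v)^2\ge-Ks^2Z\ge-K.$$

The midpoint $(h^*+v)/2$ has norm in $[r/4,r]$, and $f((h^*+v)/2)\ge f(v)/2$ by concavity. Restrict $J$ to these midpoints, and pair $v$ with $-v$ by the arithmetic-geometric mean inequality:

$$J\ge2^{-p}\int_{\|v\|\le s}e^{f(v)/4}\,dv\ge2^{-p}\int_{\|v\|\le s}e^{\{f(v)+f(-v)\}/8}\,dv\ge\omega\Big(\frac s2\Big)^pe^{-K/8}. \tag{9}$$

Thus on $F$ either $s^2Z>1$ or $J\ge\omega(s/2)^pe^{-K/8}$. Assumption B and the Cauchy-Schwarz inequality give $\mathrm EZ\le np(K+\kappa)$. By (8) and Markov's inequality for $Z$ and $J$, the probability of $F$ is at most (3).

*Step 3: the estimator.* Outside $F$, the function $f$ is negative on the sphere $\|h\|=r$, and by concavity also beyond it. Moreover $\mathbf X$ has rank $p$, since otherwise $f$ would vanish somewhere on that sphere. So $f$ is continuous and strictly concave on the closed ball. It follows that $\hat\beta$ exists, is unique, and satisfies $\|\hat\beta-\beta_0\|<r$.

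By (2), $\hat\beta^\Lambda=T\hat\beta$ with $T=Q\,\mathrm{diag}\{d_j/(d_j+\lambda_j)\}Q^\top$. We have $\|T\|\le1$ and $\|I-T\|\le\lambda_{\max}/(d+\lambda_{\max})$, so (4) follows from

$$\hat\beta^\Lambda-\beta_0=T(\hat\beta-\beta_0)-(I-T)\beta_0.$$

□

**Proof of Theorem 2** Take $r=\min\{g_n/2,\,1/(32K^5\kappa)\}$ and $s=n^{-t-1}$. By (5), $p\log n=o(nr^2)$. In particular, $2s\le r$ and $p\kappa\le n$ for large $n$, and (3) is at most

$$2Kn^{-2t}+\exp\Big\{\frac K8+(t+1)p\log n-\frac{nr^2}{1024K}\Big\}=O(n^{-t}).$$

When $d\ge n^\eta/K$, the last term of (4) is $o(g_n)$ by (5). Theorem 1 and Assumption C therefore give $\|\hat\beta^\Lambda-\beta_0\|\le g_n$ with probability $1-O(n^{-t})$. On this event, since $g_n\le a_n(u_n-1)$,

$$|\beta_{0j}|>a_nu_n\ \Longrightarrow\ |\hat\beta^\Lambda_j|>a_n\ \Longrightarrow\ |\beta_{0j}|>a_n-g_n=a_n/u_n$$

for every $j$. This is (6). □

**Proof of Theorem 3** We check the conditions of Theorem 2. For $K$ large enough, Assumptions 7 and 5 give Assumptions A and C. Taking expectations in Assumption 6 gives the first two inequalities of Assumption B. Assumption 8 at $\beta_0$ gives $\mathrm E(w_i^2\|X_i\|^4)\le C_{01}p^2$, so the third holds with $\kappa^2=1\vee C_{01}p^2$. The same two assumptions give

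$$np^{1+\delta}/K\le\mathrm EH_{11}\le n\sqrt{C_{01}}.$$

Hence $p$ and $\kappa$ are bounded, and the first condition in (5) holds because $\alpha<1/2$. It remains to check the second.

In case (ii), $\lambda_{\max}\|\beta_0\|=O(n^{2\alpha+\nu}\log^2n)$. This is $o(n^\eta g_n)$ because $2\alpha+\nu<\eta-\alpha$.

In case (i), fix $n$ and let $x\to0$. Since $\mathrm E(Y_i\mid X_i)=b'(\theta_i)$, Taylor's theorem gives

$$\mathrm E\{l^\Lambda(\beta_0+x\beta_0)-l^\Lambda(\beta_0)\}=-2x\,\beta_0^\top\Lambda\beta_0+O(x^2),$$

where Assumptions 6 and 7 bound the remainder. By either form of Assumption 4, the left side does not change sign at $x=0$. Thus $\beta_0^\top\Lambda\beta_0=0$, so $\beta_0=0$ and $\lambda_{\max}\|\beta_0\|=0$. □

**Proof of Theorem 4** If $\beta_{0j}=0$, thresholding does not increase the error in component $j$. In each of the other $q$ components it increases the error by at most $a_n$. Hence

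$$\|\tilde\beta^\Lambda-\beta_0\|\le\|\hat\beta^\Lambda-\beta_0\|+a_n\sqrt q,$$

and the result follows from Theorem 2. □
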